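# Exact Limits of CSI Compression When Only the Base Station Knows the Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** In frequency-division duplex massive MIMO, the base station (BS) may learn the propagation geometry from the uplink, but the user equipment (UE) has to compress the channel. For Gaussian-mixture channel state information (CSI) this is a Wyner–Ziv problem. We solve it in the limit of large dimension $N$ for mixtures of $e^{\kappa N}$ components with a common spectrum and independent, uniformly random eigenbases. The rate–distortion (RD) function jumps at $\kappa_0$, the logarithm of the ratio of the arithmetic to the geometric mean of the spectrum. Below $\kappa_0$, reverse waterfilling is achievable. Above $\kappa_0$, no encoder beats the white-noise test channel, even if it stores every covariance. For a continuum of eigenbases, the same limit survives $o(N)$ past channel samples and $o(N^2)$ bits of interactive help from the BS, whereas $O(N^2)$ bits restore waterfilling. We also find the exact RD function when neither terminal knows the geometry. The main tool is a rigidity theorem: whatever an encoder reveals without knowing the eigenbasis, the remaining error has the spectrum of a Wiener filter error.

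## I. Introduction

A UE in a frequency-division duplex (FDD) massive MIMO system must describe an $N$-dimensional downlink channel to the BS. When both terminals know the covariance, the best description uses its eigenbasis and reverse waterfilling. The covariance, however, changes with the propagation geometry.

Park, Park, Park and Lee [1] model this by a Gaussian mixture with $K$ geometry states. They show that its RD function $R^\star$ exceeds the waterfilling curve $R_{\rm cond}$ by at most $(\ln K)/N$. They also identify the case in which only the BS knows the state as a more realistic one, and record the ordering $R_{\rm cond}\le R_{\rm WZ}\le R^\star$. This settles the problem when $\ln K=o(N)$. But if the number of geometric parameters is proportional to $N$, resolving them takes exponentially many states, and the bounds no longer meet.

Two questions then arise. (i) What are $R_{\rm WZ}$ and $R^\star$ when the geometry is this rich? (ii) How much must the UE know about the geometry before it gains anything from that knowledge? We answer both for generic eigenbases.

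### A. Related Work

The bounds of [1] are developed further in [2]. Wang and Gündüz [3] reduce the label cost to the mutual information between source and state. They obtain $R^\star$ exactly when the distortion lies below every eigenvalue, and leave open whether their bound remains tight for vector sources beyond that range. Schemes that quantize the eigenbasis are analyzed in [4]. Feedback without covariance knowledge at the UE is studied at the level of high-SNR exponents in [5].

The Wyner–Ziv theorem [6], [7] expresses $R_{\rm WZ}$ as an optimization over all test channels on $\mathbb C^N$. Zamir [8] used an additive test channel to bound $R_{\rm WZ}-R_{\rm cond}$ by one bit per complex dimension. The curve traced by white additive noise is called the additive RD function [9]. Harbuzova, Ordentlich and Polyanskiy [10] achieve this curve in a different problem, where the decoder does not know the distortion metric. They show that it lies within $0.11$ bit per real dimension of waterfilling. Thus neither the curve nor its achievability is new. Our main contribution is the converse.

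For linear Gaussian encoders, our rigidity statement is a form of subordination in free probability [11]. Related formulas occur in mean-field theories with rotationally invariant couplings [12], proved at high temperature in [13]. A converse needs the statement for arbitrary encoders. We borrow the use of a weak Gaussian observation to regularize a measure [14], [15], the soft-covering argument [16], and Kaspi's choice of auxiliary variables for interactive coding [17].

### B. Contributions

- **A sharp threshold with BS-side geometry:** We determine $R_{\rm WZ}$ at every distortion and every $\kappa\ne\kappa_0$ (Theorem 1). Above the threshold, an optimal test channel ignores the covariance dictionary.

- **The cost of informing the UE:** For a uniformly random eigenbasis, beating the white-noise test channel requires order $N$ past samples or order $N^2$ downlink bits, with any number of rounds of interaction (Theorem 2).

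- **The exact RD function without side information:** We determine $R^\star$ at every distortion and every $\kappa$ (Theorem 3). This identifies when the Gaussian-mixture transform coding (GMTC) of [1] is optimal.

With the curves defined in Section III, the limits are as follows. Here conv denotes the lower convex envelope.

| State known to | $\kappa<\kappa_0$ | $\kappa>\kappa_0$ |
|---|---|---|
| both terminals [1] | $R_{\rm cond}$ | $R_{\rm cond}$ |
| the BS only | $R_{\rm cond}$ | $R_{\rm add}$ |
| neither terminal | $\operatorname{conv}\min\{R_{\rm cond}+\kappa,\,R_{\rm TC}\}$ | $R_{\rm TC}$ |

## II. Gaussian-Mixture CSI Model with Generic Geometries

### A. The Ensemble

Logarithms are natural, and rates are in nats per complex dimension. The symbols $\mathbf z,\mathbf z'$ denote fresh independent $\mathcal{CN}(\mathbf 0,\mathbf I)$ vectors.

Let $\boldsymbol\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$ have entries in a fixed interval $[\lambda_-,\lambda_+]\subset(0,\infty)$. Assume that their empirical law converges to a law $\nu$ that is not a point mass. Write $\langle\cdot\rangle$ for the average over $\lambda\sim\nu$, and set
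$$\bar\lambda=\langle\lambda\rangle,\qquad \kappa_0=\ln\bar\lambda-\langle\ln\lambda\rangle>0 .$$

Let $\sigma$ be the Haar probability measure on the unitary group. Define
$$\mathcal E(\mathbf v)=\mathbf v^{\mathsf H}\boldsymbol\Lambda^{-1}\mathbf v,\qquad p_{\mathbf U}(\mathbf x)=\frac{e^{-\mathcal E(\mathbf U^{\mathsf H}\mathbf x)}}{\pi^N\det\boldsymbol\Lambda},\qquad \mathbb B=\{\mathbf x:\|\mathbf x\|^2\le2\lambda_+N\}.$$
Thus $p_{\mathbf U}$ is the density of $\mathcal{CN}(\mathbf 0,\mathbf U\boldsymbol\Lambda\mathbf U^{\mathsf H})$.

The *dictionary* $\mathbf U_1,\dots,\mathbf U_K$ is drawn i.i.d. from $\sigma$, with $(\ln K)/N\to\kappa\in[0,\infty)$. It is then fixed and given to both terminals. The state $C$ is uniform on $\{1,\dots,K\}$, and given $C$ the CSI vector $\mathbf h$ has density $p_{\mathbf U_C}$. We write $\pi(c|\mathbf x)=\Pr(C=c\mid\mathbf h=\mathbf x)$. Convergence in probability refers to the draw of the dictionary.

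### B. Identifiability of the State

**Lemma 1 (Identifiability threshold).**

*(a) If $\kappa<\kappa_0$, the error probability of $\hat C=\arg\min_c\mathcal E(\mathbf U_c^{\mathsf H}\mathbf h)$ tends to zero in probability.*

*(b) If $\kappa>\kappa_0$, there is $\gamma>0$ such that, uniformly over dictionaries, $\mathbf h$ lies with probability $1-o(1)$ in*
$$\mathcal G_\gamma=\{\mathbf x\in\mathbb B:\ \max_c\pi(c|\mathbf x)\le e^{-2\gamma N}\}.$$

*Proof.* For fixed $\mathbf x$, the vector $\mathbf U^{\mathsf H}\mathbf x$ is uniform on a sphere. The cone over the part of this sphere inside a centered ellipsoid is contained in the ellipsoid. Comparing volumes gives
$$\sigma\{\mathbf U:\mathcal E(\mathbf U^{\mathsf H}\mathbf x)\le(1+\delta)N\}\le\Big(\frac{(1+\delta)N}{\|\mathbf x\|^2}\Big)^N\det\boldsymbol\Lambda. \tag{1}$$
With probability $1-o(1)$ we have $\mathcal E(\mathbf U_C^{\mathsf H}\mathbf h)\le(1+\delta)N$ and $\|\mathbf h\|^2\ge(1-\delta)\bar\lambda N$. By (1), each wrong label then wins with probability at most $e^{-N(\kappa_0-O(\delta))}$. A union bound and Markov's inequality give (a).

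For (b), let $\delta=(\kappa-\kappa_0)/4$. Let $p$ be the mixture density and $q$ the density of $\mathcal{CN}(\mathbf 0,\bar\lambda\mathbf I)$. The variable $\ln(p_{\mathbf U_C}/q)(\mathbf h)$ is a sum of independent subexponential terms with total mean $N(\kappa_0+o(1))$. It therefore exceeds $N(\kappa_0+\delta)$ with exponentially small probability. Also $\Pr(q(\mathbf h)>e^{\delta N}p(\mathbf h))\le e^{-\delta N}$.

Outside these two events, $\pi(C|\mathbf h)=p_{\mathbf U_C}(\mathbf h)/(Kp(\mathbf h))\le e^{-\delta N}$. Hence, for some $\gamma>0$ and large $N$,
$$\mathbb E\max_c\pi(c|\mathbf h)^2\le\mathbb E\,\pi(C|\mathbf h)\le e^{-5\gamma N}.$$
Markov's inequality and $\Pr(\mathbf h\in\mathbb B)\to1$ finish the proof. ∎

## III. CSI Compression Problem

### A. RD Functions

The pairs $(\mathbf h,C)$ are drawn i.i.d., and distortion is mean-squared error per dimension. Fix $D\in(0,\bar\lambda)$. Without side information, $R^\star(D)$ is the infimum of $I(\mathbf h;\hat{\mathbf h})/N$ subject to $\mathbb E\|\mathbf h-\hat{\mathbf h}\|^2\le ND$. If the BS knows $C$, then by [6], [7],
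$$R_{\rm WZ}(D)=\frac1N\inf\big\{I(\mathbf h;W|C):\ W-\mathbf h-C,\ \ \operatorname{mmse}(\mathbf h|W,C)\le ND\big\}. \tag{2}$$
Here mmse is the total minimum mean-squared error. The same theorem covers continuous side information and an encoder that observes further data along with $\mathbf h$.

### B. Benchmark Curves

Define
$$\begin{aligned}
R_{\rm cond}(D)&=\langle[\ln(\lambda/\mu)]_+\rangle, &&\text{where } D=\langle\min\{\lambda,\mu\}\rangle,\\
R_{\rm add}(D)&=\langle\ln(1+s_*\lambda)\rangle, &&\text{where } D=\langle\lambda/(1+s_*\lambda)\rangle,\\
R_{\rm TC}(D)&=\ln(\bar\lambda/D).
\end{aligned}$$
The last curve is the rate of transform coding with the single covariance $\bar\lambda\mathbf I$. Choosing $W=\sqrt s\,\mathbf h+\mathbf z$ in (2), with $s$ slightly above $s_*$, shows that every dictionary satisfies
$$R_{\rm WZ}(D)\le R_{\rm add}(D)+o(1). \tag{3}$$

The first two curves are values of $\langle\ln(\lambda/d(\lambda))\rangle$ under the constraints $d(\lambda)\le\lambda$ and $\langle d\rangle=D$. Waterfilling is the unique minimizer, so $R_{\rm add}(D)>R_{\rm cond}(D)$.

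Waterfilling is realized by the filter $\mathbf F_{\mathbf U}=\mathbf U\operatorname{diag}\big([1/\mu-1/\lambda_i]_+^{1/2}\big)\mathbf U^{\mathsf H}$. An approximation to it suffices.

**Lemma 2 (Approximate eigenbasis).** *Suppose that the BS knows $\mathbf U$ and the UE knows some $\hat{\mathbf U}$ with $\mathbb E\|(\mathbf F_{\hat{\mathbf U}}-\mathbf F_{\mathbf U})\mathbf h\|^2\le\delta N$, where $\delta\le1$. Then the pair $(R_{\rm cond}(D),D)$ is achievable up to $O(\sqrt\delta)+o(1)$ in each coordinate.*

*Proof.* Given $\mathbf U$, the vector $\mathbf F_{\mathbf U}\mathbf h+\mathbf z$ has a covariance $\mathbf S\succeq\mathbf I$ with $\ln\det\mathbf S=\sum_i[\ln(\lambda_i/\mu)]_+$. The linear estimate of $\mathbf h$ from this vector has bounded gain and error $\sum_i\min\{\lambda_i,\mu\}$.

Use the same estimator on $W=\mathbf F_{\hat{\mathbf U}}\mathbf h+\mathbf z$. The error changes by $O(\sqrt\delta N)$. The total rate is
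$$h(W|\mathbf U)-h(\mathbf z)\le\ln\det\mathbf S+\mathbb E\,W^{\mathsf H}\mathbf S^{-1}W-N\le\ln\det\mathbf S+O(\sqrt\delta N).\qquad∎$$

## IV. Rigidity of the Error Spectrum

The white-noise test channel leaves an error $d_i$ in eigenmode $i$ such that $1/d_i-1/\lambda_i$ does not depend on $i$. We first show that beating $R_{\rm add}$ requires posteriors that violate this relation. We then show that such posteriors are very rare.

### A. Anomalous Posteriors

Fix $\omega,\eta,\varepsilon\in(0,1)$. Cut $[1/\lambda_+,1/\lambda_-]$ into $J=J(\omega)$ intervals of length at most $\omega$, with midpoints $a_j$. *Band* $j$ consists of the $N_j$ indices $i$ for which $1/\lambda_i$ lies in the $j$th interval. A band is *large* if $N_j\ge\omega N/J$, so the other bands hold at most $\omega N$ indices in total. Write $[\mathbf v]_j$ for the projection of $\mathbf v$ onto band $j$, and $\mathsf W_2$ for the quadratic Wasserstein distance.

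A probability measure $P$ on $\mathbb B$ is *$\zeta$-anomalous in the basis $\mathbf U$* if there are a center $\mathbf m\in\mathbb B$ and numbers $d_j\ge0$ such that, for $\mathbf x\sim P$ and $\mathbf e=\mathbf x-\mathbf m$:

- **(A1)** $\mathsf W_2\big(\operatorname{law}(\sqrt\varepsilon\,\mathbf e+\mathbf z),\mathcal{CN}(\mathbf 0,\mathbf I)\big)\le\zeta\sqrt{\varepsilon N}$.
- **(A2)** $\mathbb E\big(\|[\mathbf U^{\mathsf H}\mathbf e]_j\|^2/N_j-d_j\big)^2\le\zeta^2$ for every large band $j$.
- **(A3)** $d_j-d_l+(a_j-a_l-2\omega)d_jd_l\ge\eta$ for some large bands $j,l$.

The first two are regularity conditions. The third says that $1/d_j-a_j$ is not approximately constant.

Put
$$d_*=\frac{\lambda}{1+s_*\lambda},\qquad\beta=\frac{\langle d_*\rangle}{\langle d_*^2\rangle},\qquad\Psi_*=R_{\rm add}(D)+\beta D.$$
The letter $M$ denotes constants that depend only on $\nu,\lambda_\pm,D$.

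**Lemma 3 (Any gain requires anomalous posteriors).** *For each $\delta\in(0,1)$ there are $\omega,\eta$ such that the following holds for every $\zeta>0$, all sufficiently small $\varepsilon$, and all sufficiently large $N$.*

*Let $\mathbf h$ have density $p_{\mathbf U}$ given a random $\mathbf U$, let $W$ be any random variable, and let $\mathcal G\subset\mathbb B$ satisfy $\Pr(\mathbf h\notin\mathcal G)\le\delta$. Then there is $t\in[0,\delta]$ such that, with $W'=(W,\sqrt t\,\mathbf h+\mathbf z',\mathbf 1\{\mathbf h\in\mathcal G\})$,*
$$\frac{I(\mathbf h;W|\mathbf U)+\beta\operatorname{mmse}(\mathbf h|W,\mathbf U)}N\ge\Psi_*-M(\delta+p_{\rm an}). \tag{4}$$
*Here $p_{\rm an}$ is the probability that $\mathbf h\in\mathcal G$ and $\operatorname{law}(\mathbf h|W',\mathbf U)$ is $\zeta$-anomalous in the basis $\mathbf U$.*

*Proof.* Let $\mathbb E'$ and $\operatorname{Var}'$ denote conditioning on $(W',\mathbf U)$. Set $\mathbf m=\mathbb E'\mathbf h$, $\mathbf e=\mathbf h-\mathbf m$ and $d_j=\mathbb E'\|[\mathbf U^{\mathsf H}\mathbf e]_j\|^2/N_j$.

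*Step 1: choice of $t$.* Let $\mathbf m_+$ be the posterior mean after a further observation $\sqrt\varepsilon\,\mathbf h+\mathbf z$. Let $\Gamma=\mathbb E'\|\mathbf m_+-\mathbf m\|^2$ be the resulting drop in error. Independent observations at SNRs $t$ and $\varepsilon$ are equivalent to one at SNR $t+\varepsilon$. Hence the values of $\mathbb E\Gamma$ at $t=0,\varepsilon,2\varepsilon,\dots$ telescope to at most $\lambda_+N$.

Some $t\le\delta$ therefore has $\mathbb E\Gamma\le\lambda_+\varepsilon N/\delta$. For this $t$, with probability at least $1-\delta$,
$$\Gamma\le\lambda_+\varepsilon N/\delta^2. \tag{5}$$

*Step 2: regularity.* Talagrand's inequality [18] states that $\mathsf W_2^2(Q,\mathcal{CN}(\mathbf 0,\mathbf I))\le\mathrm{KL}(Q\|\mathcal{CN}(\mathbf 0,\mathbf I))$. The I-MMSE identity [19] states that the derivative of $I(\mathbf e;\sqrt s\,\mathbf e+\mathbf z)$ in $s$ is the mmse at SNR $s$. Applying both under the posterior law, the squared distance in (A1) is at most
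$$\varepsilon\,\mathbb E'\|\mathbf e\|^2-I(\mathbf e;\sqrt\varepsilon\,\mathbf e+\mathbf z)\le\varepsilon\Gamma .$$

For (A2), put $\mathbf v=\mathbf U[\mathbf U^{\mathsf H}\mathbf m]_j$. Then
$$\|[\mathbf U^{\mathsf H}\mathbf e]_j\|^2=\|[\mathbf U^{\mathsf H}\mathbf h]_j\|^2-\|\mathbf v\|^2-2\operatorname{Re}\mathbf v^{\mathsf H}\mathbf e .$$
The first term has unconditional variance at most $\lambda_+^2N$. Its conditional variance is thus at most $N^{3/2}$ with probability $1-o(1)$.

The estimate $\mathbf v^{\mathsf H}\mathbf m_+$ of $\mathbf v^{\mathsf H}\mathbf h$ is no worse than $\mathbf v^{\mathsf H}(\mathbf h+\mathbf z/\sqrt\varepsilon)$. By orthogonality, $\mathbb E'|\mathbf v^{\mathsf H}\mathbf e|^2\le\|\mathbf v\|^2(1/\varepsilon+\Gamma)$. When $\mathbf h\in\mathcal G$ we have $\mathbf m\in\mathbb B$, and so
$$\operatorname{Var}'\|[\mathbf U^{\mathsf H}\mathbf e]_j\|^2\le2N^{3/2}+16\lambda_+N(1/\varepsilon+\Gamma).$$
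By (5), for small $\varepsilon$ and large $N$, the conditions $\mathbf h\in\mathcal G$, (A1) and (A2) all hold with probability at least $1-3\delta$.

*Step 3: the rate.* Passing from $W$ to $W'$ adds at most $\delta\lambda_+N+\ln2$ to the information and does not increase the error. Let $j(i)$ be the band of index $i$. By the Gaussian maximum-entropy bound, the left side of (4) is at least $\mathbb E\Psi(d)-M\delta$, where
$$\Psi(d)=\frac1N\sum_i\Big[\ln\frac{\lambda_i}{d_{j(i)}}+\beta d_{j(i)}\Big].$$
Each summand is at least $1+\ln(\beta\lambda_-)\ge-M$. By Step 2, (A3) fails with probability at least $1-3\delta-p_{\rm an}$. It remains to show that $\Psi(d)\ge\Psi_*-M\delta$ whenever (A3) fails.

*Step 4: profiles for which (A3) fails.* There is $d_{\min}\in(0,1)$, depending on $\omega$, such that $\Psi(d)\ge\Psi_*$ if some large band has $d_j<d_{\min}$. Take $\eta=\omega d_{\min}^2$. In the remaining case, dividing by $d_jd_l$ shows that the numbers $1/d_j-a_j$ differ by at most $3\omega$ across large bands. So there is a real $s$ with
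$$1/\lambda_i+s-5\omega\le1/d_{j(i)}\le1/\lambda_i+s$$
for every $i$ in a large band. The derivative of $u\mapsto\ln u+\beta/u$ is at most $1/(4\beta)$. Hence $\Psi(d)\ge f_N(s)-M\omega$, where
$$f_N(s)=\frac1N\sum_{i\text{ in large bands}}\Big[\ln(1+s\lambda_i)+\frac{\beta\lambda_i}{1+s\lambda_i}\Big].$$

Let $S_r=N^{-1}\sum(\lambda_i/(1+s\lambda_i))^r$, summed over the same indices. Then $f_N'=S_2\,(S_1/S_2-\beta)$, and $(S_1/S_2)'=2S_1S_3/S_2^2-1\ge1$. The same calculation with $\nu$ shows that
$$f(s)=\big\langle\ln(1+s\lambda)+\beta\lambda/(1+s\lambda)\big\rangle$$
has minimum $f(s_*)=\Psi_*$, and that $\langle\lambda\rangle/\langle\lambda^2\rangle<\beta$.

For small $\omega\le\delta$ and large $N$, it follows that $S_1/S_2<\beta$ at $s=0$. Thus $f_N$ attains its minimum in $[0,\beta]$. On that interval $|f_N-f|\le M\omega+o(1)$, which completes the proof. ∎

### B. The Rigidity Lemma

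If an encoder does not see $\mathbf U$, Bayes' rule gives a posterior of the form
$$P^\xi_{\mathbf U}(d\mathbf x)=\frac{e^{-\mathcal E(\mathbf U^{\mathsf H}\mathbf x)}\,\xi(d\mathbf x)}{Z(\mathbf U)}, \tag{6}$$
where the measure $\xi$ does not depend on $\mathbf U$ and $Z(\mathbf U)$ normalizes.

**Lemma 4 (Rigidity).** *For all $\omega,\eta$ there is $\zeta_0>0$ with the following property. For each $\varepsilon$ there is $c_0>0$ such that, for all large $N$ and every finite nonzero measure $\xi$ on $\mathbb B$, the set*
$$\mathcal U(\xi)=\{\mathbf U:\ P^\xi_{\mathbf U}\text{ is $\zeta_0$-anomalous in the basis }\mathbf U\}$$
*has $\sigma(\mathcal U(\xi))\le e^{-c_0N^2}$.*

The idea is to rotate the basis in a random plane that is independent of the basis but correlated with the sample. Independence keeps $Z$ under control. Under (A3), the correlation then contradicts the variational characterization of (6).

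*Proof.* Let $\theta>0$ be small, depending only on $\lambda_\pm,\omega,\eta$. Put
$$\zeta=\theta^2,\qquad\zeta_0=\zeta/2,\qquad\rho=(\zeta\varepsilon)^2 .$$
Constants in $O(\cdot)$ depend only on $\lambda_\pm$ and $\omega$. By (A2), $d_j=O(1)$ on large bands.

Round $\mathbf m$ to a $1$-net of $\mathbb B$ and each $d_j$ to a multiple of $1/N$. This leaves $e^{O(N\ln N)}$ choices, and for large $N$ it preserves (A1)–(A3) with parameters $\zeta$ and $\eta/2$. So fix $\mathbf m$ and $d$, and label the bands so that
$$d_1-d_2+(a_1-a_2-2\omega)d_1d_2\ge\eta/2. \tag{7}$$
Let $\mathcal U$ be the closed set of bases for which (A1) and (A2) hold with these data. It suffices to rule out $\sigma(\mathcal U)>e^{-\rho^2N^2}$. Assume this inequality. Draw $\mathbf V_0\sim\sigma(\cdot\,|\,\mathcal U)$, then $\mathbf x\sim P^\xi_{\mathbf V_0}$, and put $\mathbf e=\mathbf x-\mathbf m$.

*Step 1: a random walk of bases.* For $\mathbf g\in\mathbb C^N$, let $\mathbf u_j=[\mathbf g]_j/\|[\mathbf g]_j\|$ for $j=1,2$. Let $\mathbf P$ project onto their span, and let
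$$\mathbf G(\mathbf g)=\mathbf I+(\cos\theta-1)\mathbf P+\sin\theta\,(\mathbf u_2\mathbf u_1^{\mathsf H}-\mathbf u_1\mathbf u_2^{\mathsf H})$$
be the rotation by $\theta$ in this plane. For all $\mathbf v,\mathbf w$,
$$\mathbf w^{\mathsf H}(\mathbf G\mathbf v-\mathbf v)=\theta\big[(\mathbf w^{\mathsf H}\mathbf u_2)(\mathbf u_1^{\mathsf H}\mathbf v)-(\mathbf w^{\mathsf H}\mathbf u_1)(\mathbf u_2^{\mathsf H}\mathbf v)\big]+O(\theta^2)\|\mathbf P\mathbf w\|\|\mathbf P\mathbf v\|. \tag{8}$$

Define $\mathbf V_k^{\mathsf H}=\mathbf G(\mathbf g_k)\mathbf V_{k-1}^{\mathsf H}$, with $\mathbf g_k$ i.i.d. $\mathcal{CN}(\mathbf 0,\mathbf I)$. By invariance of $\sigma$,
$$I(\mathbf g_k;\mathbf V_k)=\mathrm{KL}(\mathbf V_{k-1}\|\sigma)-\mathrm{KL}(\mathbf V_k\|\sigma).$$
These terms sum to at most $\mathrm{KL}(\mathbf V_0\|\sigma)\le\rho^2N^2$. We can therefore fix $k\le\lceil\rho N\rceil$ with
$$I(\mathbf g_k;\mathbf V_k)\le\rho N. \tag{9}$$

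Let $\mathbf Q=\mathbf V_{k-1}^{\mathsf H}\mathbf V_0$ be the product of the first $k-1$ rotations. Since $\|\mathbb E\mathbf G-\mathbf I\|=O(1/N)$, we have $\|\mathbb E\mathbf Q-\mathbf I\|=O(\rho)$. Thus, for fixed $\mathbf v$,
$$\mathbb E\|\mathbf Q\mathbf v-\mathbf v\|^2=O(\rho)\|\mathbf v\|^2. \tag{10}$$

*Step 2: the normalizer.* For $\mathbf v\in\mathbb B$, convexity of $\mathcal E$ gives
$$\mathcal E(\mathbf v)-\mathcal E(\mathbf G\mathbf v)\le\theta\big(\|\mathbf P\mathbf v\|^2+\|\mathbf P\boldsymbol\Lambda^{-1}\mathbf v\|^2\big).$$
The vector $\mathbf u_j$ is uniform on its sphere, so $\mathbb E|\mathbf u_j^{\mathsf H}\mathbf w|^{2r}\le r!\,(\|\mathbf w\|^2/N_j)^r$. By Hölder's inequality, $\mathbb E\,e^{\mathcal E(\mathbf v)-\mathcal E(\mathbf G\mathbf v)}\le2$ for small $\theta$. Integrating against $\xi$ and iterating gives $\mathbb E[Z(\mathbf V_k)|\mathbf V_0]\le2^kZ(\mathbf V_0)$. By Jensen's inequality,
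$$\mathbb E\ln\frac{Z(\mathbf V_k)}{Z(\mathbf V_0)}\le\rho N+1. \tag{11}$$

*Step 3: coupling the last rotation to the sample.* Put $\tilde{\mathbf e}=\mathbf V_0^{\mathsf H}\mathbf e$ and $\mathbf y=\sqrt\varepsilon\,\tilde{\mathbf e}+\mathbf z$. By (A1), we can generate $\mathbf g$ from $(\mathbf y,\mathbf V_0)$ so that $\mathbf g\sim\mathcal{CN}(\mathbf 0,\mathbf I)$ given $\mathbf V_0$, and
$$\mathbb E\|\mathbf g-\mathbf y\|^2\le\zeta^2\varepsilon N. \tag{12}$$
The optimal couplings can be chosen measurably in $\mathbf V_0$ [20, Cor. 5.22].

Take $\mathbf g_k=\mathbf g$, and keep $\mathbf g_1,\dots,\mathbf g_{k-1}$ independent of $(\mathbf V_0,\mathbf x,\mathbf z,\mathbf g)$. Because $\mathbf g$ is independent of $\mathbf V_0$, the law of the walk is unchanged. So (9)–(11) still hold. From now on, $\mathbf u_j$ and $\mathbf G$ refer to this $\mathbf g$.

For $\mathbf T\in\{\mathbf I,\boldsymbol\Lambda^{-1}\}$ and large $N$, we claim that, with error measured in $L^2$,
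$$\mathbf u_j^{\mathsf H}\mathbf T\mathbf V_{k-1}^{\mathsf H}\mathbf e=\sqrt{\varepsilon/N_j}\;[\tilde{\mathbf e}]_j^{\mathsf H}\mathbf T[\tilde{\mathbf e}]_j+O(\zeta\sqrt{\varepsilon N}). \tag{13}$$
Since $\|\mathbf e\|=O(\sqrt N)$ always, this follows from four replacements.

1. Replacing $\mathbf V_{k-1}^{\mathsf H}\mathbf e=\mathbf Q\tilde{\mathbf e}$ by $\tilde{\mathbf e}$ costs $O(\sqrt{\rho N})$, by (10).
2. Replacing $\mathbf u_j$ by $[\mathbf g]_j/\sqrt{N_j}$ costs $O(1)$.
3. Replacing $\mathbf g$ by $\mathbf y$ costs $O(\zeta\sqrt{\varepsilon N})$, by (12).
4. Dropping $\mathbf z$ from $\mathbf y$ costs $O(1)$.

Moreover, (13) remains true with $\mathbf x$ in place of $\mathbf e$ on the left. Indeed, $\mathbf u_j$ is independent of $\mathbf V_{k-1}$, so $\mathbf u_j^{\mathsf H}\mathbf T\mathbf V_{k-1}^{\mathsf H}\mathbf m$ is $O(1)$ in $L^2$.

By (A2), and within the same error, the main term of (13) equals
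$$\sqrt{\varepsilon N_j}\,d_j\quad(\mathbf T=\mathbf I),\qquad a_j'\sqrt{\varepsilon N_j}\,d_j\quad(\mathbf T=\boldsymbol\Lambda^{-1}), \tag{14}$$
where $a_j'$ is random and $|a_j'-a_j|\le\omega$.

*Step 4: an upper bound on the information lost.* Let $\mathcal L=I(\mathbf x;\mathbf V_0)-I(\mathbf x;\mathbf V_k)$. We use the standard inequality $I(X;Y)\ge\mathbb E\ln\frac{dQ_{X|Y}}{dP_X}$. It holds for every kernel $Q_{X|Y}$, with equality for the true one. Apply it with $P^\xi_{\mathbf V_k}$, and with equality for $P^\xi_{\mathbf V_0}$. This gives
$$\mathcal L\le\mathbb E\big[\mathcal E(\mathbf V_k^{\mathsf H}\mathbf x)-\mathcal E(\mathbf V_0^{\mathsf H}\mathbf x)\big]+\mathbb E\ln\frac{Z(\mathbf V_k)}{Z(\mathbf V_0)} .$$

By (10), the first $k-1$ rotations change $\mathcal E$ by $O(\sqrt\rho N)=O(\theta^2\varepsilon N)$ on average. With $\mathbf v=\mathbf V_{k-1}^{\mathsf H}\mathbf x$, the last rotation changes it by
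$$2\operatorname{Re}(\boldsymbol\Lambda^{-1}\mathbf v)^{\mathsf H}(\mathbf G\mathbf v-\mathbf v)+O(\theta^2\|\mathbf P\mathbf v\|^2).$$
Using (8), (11), (13) and (14), we obtain
$$\mathcal L\le2\theta\varepsilon\sqrt{N_1N_2}\,(a_2-a_1+2\omega)d_1d_2+O(\theta^2\varepsilon N). \tag{15}$$

*Step 5: a lower bound on the information lost.* By data processing,
$$I(\mathbf x;\mathbf V_k,\mathbf g)\le I(\mathbf x;\mathbf V_0,\mathbf y)\le I(\mathbf x;\mathbf V_0)+\varepsilon\,\mathbb E\|\mathbf e\|^2 .$$
By the chain rule, the left side equals $I(\mathbf x;\mathbf V_k)+I(\mathbf g;\mathbf x,\mathbf V_k)-I(\mathbf g;\mathbf V_k)$. Bound the middle term below using the kernel $\mathcal{CN}(\sqrt\varepsilon\,\mathbf V_k^{\mathsf H}\mathbf e,\mathbf I)$ for $\mathbf g$, and use (9). Then
$$\mathcal L\ge2\sqrt\varepsilon\operatorname{Re}\mathbb E\,\mathbf g^{\mathsf H}\mathbf V_k^{\mathsf H}\mathbf e-2\varepsilon\,\mathbb E\|\mathbf e\|^2-\rho N .$$

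By (10) and (12),
$$\mathbb E\,\mathbf g^{\mathsf H}\mathbf V_{k-1}^{\mathsf H}\mathbf e=\sqrt\varepsilon\,\mathbb E\|\mathbf e\|^2+O(\zeta\sqrt\varepsilon N).$$
For the last rotation, apply (8) with $\mathbf w=\mathbf g$ and $\mathbf v=\mathbf V_{k-1}^{\mathsf H}\mathbf e$. Here $\mathbf g^{\mathsf H}\mathbf u_j=\sqrt{N_j}+O(1)$ in $L^2$. Together with (13) and (14), this yields
$$\mathcal L\ge2\theta\varepsilon\sqrt{N_1N_2}\,(d_1-d_2)-O(\theta^2\varepsilon N). \tag{16}$$

Combining (7), (15) and (16) gives $\theta\varepsilon\eta\sqrt{N_1N_2}\le O(\theta^2\varepsilon N)$. Both bands are large, so this fails for small $\theta$, independently of $\varepsilon$. The lemma follows with $c_0=\rho^2/2$. ∎

### C. Finite Dictionaries

An encoder for a finite mixture is designed after the dictionary is drawn, so its measure $\xi$ depends on all the $\mathbf U_c$. We handle this dependence by replacing $\xi$ with a sample that is small enough for a union bound.

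For a probability measure $Q$ on $\mathcal G_\gamma$, define
$$Q(c)=\int\pi(c|\mathbf x)\,Q(d\mathbf x),\qquad Q_c(d\mathbf x)=\frac{\pi(c|\mathbf x)\,Q(d\mathbf x)}{Q(c)}.$$
Let $\mathcal A(Q)$ be the set of states $c$ for which $Q_c$ is $(\zeta_0/2)$-anomalous in the basis $\mathbf U_c$.

**Lemma 5 (Rigidity for all encoders at once).** *Let $\kappa>\kappa_0$ and $16\lambda_+\varepsilon<\gamma$. With probability $1-o(1)$ over the dictionary,*
$$\sup_Q\sum_{c\in\mathcal A(Q)}Q(c)=O(Ne^{-\gamma N}).$$

*Proof.* Write $\pi(c|\mathbf x)=b(\mathbf x)e^{-\mathcal E(\mathbf U_c^{\mathsf H}\mathbf x)}$. On $\mathbb B$ we have $|\ln b|\le\ln K+2\lambda_+N/\lambda_-$.

*Step 1: a measure with $n$ atoms is anomalous for fewer than $n$ states.* Let $\Xi_n$ be the family of sums of $n$ atoms whose locations lie in a fixed $(1/N)$-net of $\mathbb B$ and whose log-weights are multiples of $1/N$ in the above range. Then $|\Xi_n|\le e^{O(nN\ln N)}$.

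By Lemma 4, a fixed $\xi$ has $\mathbf U_c\in\mathcal U(\xi)$ for at least $n$ states with probability at most $(Ke^{-c_0N^2})^n$. Sum over $\xi\in\Xi_n$ and $n\ge1$. With probability $1-o(1)$,
$$\#\{c:\mathbf U_c\in\mathcal U(\xi)\}\le n-1\quad\text{for all }n\ge1,\ \xi\in\Xi_n. \tag{17}$$
Fix such a dictionary.

*Step 2: sampling preserves anomalies.* Fix $Q$ and $q\in(0,1]$, and set $n=\lceil e^{-\gamma N}/q\rceil$. Draw $\mathbf x_1,\dots,\mathbf x_n$ i.i.d. from $Q$. Let $\xi=\sum_ib(\mathbf x_i)\delta_{\mathbf x_i}$, and round it to some $\xi'\in\Xi_n$.

Consider $c\in\mathcal A(Q)$ with $Q(c)\ge q$, and let $\mathbf m,d$ witness its anomaly. The measure $P^\xi_{\mathbf U_c}$ is the normalization of
$$\tilde Q_c=\frac1{nQ(c)}\sum_i\pi(c|\mathbf x_i)\,\delta_{\mathbf x_i},$$
whose mean is $Q_c$. On $\mathcal G_\gamma$ we have $\pi(c|\cdot)\le e^{-2\gamma N}$. So every Hilbert-space-valued function $\phi$ on $\mathbb B$ satisfies
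$$\mathbb E\Big\|\int\phi\,d\tilde Q_c-\int\phi\,dQ_c\Big\|^2\le\frac{e^{-2\gamma N}}{nQ(c)}\sup\|\phi\|^2\le e^{-\gamma N}\sup\|\phi\|^2 .$$

Apply this first to $\phi=1$ and to the bounded integrands in (A2). Apply it next to the density of $\mathcal{CN}(\sqrt\varepsilon(\mathbf x-\mathbf m),\mathbf I)$ relative to $\mathcal{CN}(\mathbf 0,\mathbf I)$, viewed in $L^2$ of the latter. Its squared norm is $e^{2\varepsilon\|\mathbf x-\mathbf m\|^2}\le e^{16\lambda_+\varepsilon N}$.

Thus, with probability $1-o(1)$, passing from $Q_c$ to $P^\xi_{\mathbf U_c}$ changes the left side of (A2) by $o(1)$. It also changes the law of $\sqrt\varepsilon\,\mathbf e+\mathbf z$ by $o(1)$ in total variation. Fourth moments are $O(N^2)$, so the change in $\mathsf W_2$ is $o(\sqrt N)$.

Rounding $\xi$ to $\xi'$ moves each atom by at most $1/N$ and multiplies its probability by $1+o(1)$. It therefore has an equally small effect. All these estimates are uniform in $Q,q,c$. For large $N$, we conclude that $\mathbf U_c\in\mathcal U(\xi')$ with probability at least $1/2$.

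*Step 3: counting.* Taking expectations in (17) gives
$$\#\{c\in\mathcal A(Q):Q(c)\ge q\}\le2(n-1)\le2e^{-\gamma N}/q.$$
Therefore
$$\sum_{c\in\mathcal A(Q)}Q(c)\le\int_0^1\min\{K,\,2e^{-\gamma N}/q\}\,dq=O(Ne^{-\gamma N}).\qquad∎$$

## V. Exact Rate–Distortion Functions

### A. Geometry Known Only at the BS

**Theorem 1 (Sharp threshold).** *For every $D\in(0,\bar\lambda)$, in probability as $N\to\infty$,*
$$R_{\rm WZ}(D)\longrightarrow\begin{cases}R_{\rm cond}(D),&\kappa<\kappa_0,\\ R_{\rm add}(D),&\kappa>\kappa_0.\end{cases}$$

*Proof.* Let $\kappa<\kappa_0$. By Lemma 1(a) and the Cauchy–Schwarz inequality, $\hat{\mathbf U}=\mathbf U_{\hat C}$ satisfies the hypothesis of Lemma 2 with $\delta\to0$. Since $R_{\rm cond}$ is continuous, this gives the upper bound. Revealing $C$ to the UE gives the lower bound.

Let $\kappa>\kappa_0$. The upper bound is (3). For the converse, fix $\delta$. Take $\omega,\eta$ from Lemma 3 and $\zeta_0$ from Lemma 4. Then take $\varepsilon$ small enough for Lemma 5, and for Lemma 3 with $\zeta=\zeta_0/2$. Fix a dictionary of distinct bases for which Lemma 5 holds.

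Let $W$ be feasible in (2). Apply Lemma 3 with $\mathbf U=\mathbf U_C$ and $\mathcal G=\mathcal G_\gamma$, as Lemma 1(b) permits. Condition on a value of $W'$ whose indicator equals one, and let $Q$ be the conditional law of $\mathbf h$. Since $W'-\mathbf h-C$ is a Markov chain, state $c$ has conditional probability $Q(c)$, and the posterior given $(W',C=c)$ is $Q_c$.

Lemma 5 now gives $p_{\rm an}=o(1)$, uniformly in $W$. By (4),
$$I(\mathbf h;W|C)/N\ge R_{\rm add}(D)-M\delta-o(1).$$
Let $\delta\to0$. ∎

**Remark 1 (No gradual transition):** Just above $\kappa_0$, the vector $\mathbf h$ reveals almost all of the entropy of the state. One might expect the UE to retain most of the waterfilling gain there. Theorem 1 shows that it retains none.

### B. The Cost of Informing the UE

We now let the eigenbasis range over the whole unitary group, and allow the UE to learn and to be helped.

A *protocol* of blocklength $n\ge1$ serves independent Haar bases $\mathbf U_1,\dots,\mathbf U_n$, known only to the BS. In slot $t=1,\dots,\tau$, the UE observes $\mathbf h_{t,\ell}\sim p_{\mathbf U_\ell}$ for each $\ell\le n$. These vectors are independent given the bases.

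The terminals then exchange any finite number of messages of predetermined lengths. Each message is a function of the sender's data so far and of all earlier messages. The BS outputs its estimates for a slot before the next slot begins. The uplink carries $n\tau NR$ nats in total and the downlink carries $nB$ nats. Distortion is averaged over $t$ and $\ell$.

**Theorem 2 (Quadratic cost of waterfilling).** *For every $D\in(0,\bar\lambda)$ and $\delta>0$ there is $M_\delta$ such that the following holds for all large $N$.*

*(a) For all $n,\tau,B$, every protocol with distortion at most $D$ has*
$$R\ge R_{\rm add}(D)-\delta-M_\delta\Big(\frac\tau N+\frac B{N^2}\Big).$$

*(b) For large $n$, distortion $D$ is achievable at rate $R_{\rm add}(D)+\delta$ with $B=0$, and at rate $R_{\rm cond}(D)+\delta$ with $B=M_\delta N^2$.*

*Proof.* Let $\Pi_t$ be the transcript through slot $t$, and put
$$W_{t,\ell}=(\Pi_t,\ \mathbf h_{<t},\ \mathbf h_{t,<\ell},\ \mathbf U_{>\ell}).$$
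The inputs $(\mathbf h_{\le t},\mathbf U^n)$ that produce a given transcript form a product set $\mathcal S\times\mathcal S'$. Given $(W_{t,\ell},\mathbf U^n)$, the density of $\mathbf h_{t,\ell}$ is therefore proportional to
$$p_{\mathbf U_\ell}(\mathbf x)\,\Pr\big(\mathbf h_{\le t}\in\mathcal S\ \big|\ \mathbf h_{<t},\,\mathbf h_{t,<\ell},\,\mathbf h_{t,\ell}=\mathbf x,\,\mathbf U_{>\ell}\big).$$
As a function of $\mathbf x$, the second factor is determined by $W_{t,\ell}$. In particular, the posterior does not involve $\mathbf U_{<\ell}$.

It follows that $\operatorname{mmse}(\mathbf h_{t,\ell}|W_{t,\ell},\mathbf U_\ell)$ is at most the error of the BS, and that
$$\sum_\ell I(\mathbf h_{t,\ell};W_{t,\ell}|\mathbf U_\ell)=I(\mathbf h_t;\Pi_t|\mathbf U^n,\mathbf h_{<t}).$$
Given $(\mathbf U^n,\mathbf h_{<t})$, the uplink messages of slot $t$ determine $\Pi_t$. Their total length therefore bounds this sum.

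Choose parameters by Lemmas 3 and 4, with $\zeta=\zeta_0$. Apply Lemma 3 to each $(\mathbf U_\ell,\mathbf h_{t,\ell},W_{t,\ell})$, with $\mathcal G=\mathbb B$. When the indicator equals one, the posterior has the form (6), with $\xi$ determined by $W'_{t,\ell}$. If $\mathbf U_\ell$ and $W'_{t,\ell}$ were independent, an anomaly would have probability at most $e^{-c_0N^2}$. Data processing for relative entropy then gives
$$p_{\rm an}\le\frac{I(\mathbf U_\ell;W'_{t,\ell})+\ln2}{c_0N^2}.$$

Finally,
$$\begin{aligned}\sum_\ell I(\mathbf U_\ell;W'_{t,\ell})&\le\sum_\ell I(\mathbf U_\ell;\Pi_t,\mathbf h_{\le t}|\mathbf U_{>\ell})\\&\le I(\mathbf U^n;\mathbf h_{\le t})+H(\Pi_t|\mathbf h_{\le t})\\&\le n\tau N\ln(\lambda_+/\lambda_-)+nB .\end{aligned}$$
Averaging (4) over $t,\ell$ and rescaling $\delta$ proves (a).

For (b), use a Wyner–Ziv code in each slot. The white-noise test channel gives the first claim. For the second, the BS first sends each $\mathbf U_\ell$ to operator-norm accuracy $\delta'$, using a net of at most $(3/\delta')^{2N^2}$ points. Lemma 2 with small $\delta'$, and the continuity of $R_{\rm cond}$, finish the proof. ∎

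### C. Geometry Known at Neither Terminal

**Theorem 3 (Exact mixture RD function).** *For every $\kappa\ge0$ and $D\in(0,\bar\lambda)$, in probability,*
$$R^\star(D)\longrightarrow\operatorname{conv}\min\{R_{\rm cond}+\kappa,\ R_{\rm TC}\}(D).$$

*Proof.* Up to $o(1)$, the first curve is achievable by [1]. So is the second, because a white Gaussian source is the hardest to compress at a given power. Convexity of $R^\star$ gives the upper bound.

For the converse, now let $\beta>0$ be arbitrary, and put $\varphi(\lambda)=[\ln\beta\lambda]_++\min\{\beta\lambda,1\}$. The minima of $R_{\rm cond}(D)+\beta D$ and $R_{\rm TC}(D)+\beta D$ over $(0,\bar\lambda]$ are $\langle\varphi\rangle$ and $\varphi(\bar\lambda)$. By convex duality, it suffices to show that
$$R^\star(D)+\beta D\ge\min\{\langle\varphi\rangle+\kappa,\ \varphi(\bar\lambda)\}-o(1). \tag{18}$$

Fix a small $\delta$ and put $t_i=[1/\lambda_i-\beta]_+$. Let $\mathcal T\subset\mathbb B$ be the set of $\mathbf v$ for which each of
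$$\|\mathbf v\|^2-\bar\lambda N,\qquad\mathcal E(\mathbf v)-N,\qquad\sum_it_i(|v_i|^2-\lambda_i)$$
has absolute value at most $\delta N$. The event $T=\{\mathbf U_C^{\mathsf H}\mathbf h\in\mathcal T\}$ has probability $1-o(1)$. Define
$$\Phi_{\mathbf y}(\mathbf U)=\int_{\mathbf U^{\mathsf H}\mathbf x\in\mathcal T}p_{\mathbf U}(\mathbf x)\,e^{-\beta\|\mathbf x-\mathbf y\|^2}d\mathbf x .$$

On the domain of integration, $p_{\mathbf U}\le e^{\delta N}(\pi e)^{-N}/\det\boldsymbol\Lambda$. With $\mathbf v=\mathbf U^{\mathsf H}\mathbf x$, insert the factor $\exp(\delta N+\sum_it_i(\lambda_i-|v_i|^2))\ge1$ and integrate over $\mathbb C^N$. For large $N$ this gives
$$\Phi_{\mathbf y}(\mathbf U)\le e^{2\delta N}\prod_i\frac{e^{t_i\lambda_i-1}}{\lambda_i(t_i+\beta)}\le A:=e^{-N(\langle\varphi\rangle-3\delta)} .$$

By (1), the Haar average of $p_{\mathbf U}(\mathbf x)\mathbf 1\{\mathbf U^{\mathsf H}\mathbf x\in\mathcal T\}$ is at most $e^{O(\delta)N}(\pi e\bar\lambda)^{-N}$. It vanishes unless $|\|\mathbf x\|^2-\bar\lambda N|\le\delta N$. The same calculation, with every $\lambda_i$ replaced by $\bar\lambda$, gives
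$$\mathbb E_\sigma\Phi_{\mathbf y}\le\bar A:=e^{-N(\varphi(\bar\lambda)-O(\delta))} .$$

Since $\mathbb E_\sigma e^{\Phi_{\mathbf y}/A}\le e^{2\bar A/A}$, the inequality
$$\frac1K\sum_c\Phi_{\mathbf y}(\mathbf U_c)\le2\bar A+\frac{N^2A}K \tag{19}$$
fails with probability at most $e^{-N^2}$. With probability $1-o(1)$, it thus holds throughout a $1$-net of $\mathbb B$. Projecting $\mathbf y$ onto $\mathbb B$ can only increase $\Phi_{\mathbf y}$. So (19) holds for all $\mathbf y$, up to a factor $e^{O(\sqrt N)}$.

For any test channel, $I(\mathbf h;\hat{\mathbf h})=I(\mathbf h,C;\hat{\mathbf h})\ge\Pr(T)\,I(\mathbf h,C;\hat{\mathbf h}\,|\,T)$. The Donsker–Varadhan inequality, applied for each value of $\hat{\mathbf h}$, gives
$$I(\mathbf h,C;\hat{\mathbf h}\,|\,T)+\beta\,\mathbb E\big[\|\mathbf h-\hat{\mathbf h}\|^2\,\big|\,T\big]\ge-\ln\sup_{\mathbf y}\frac{\sum_c\Phi_{\mathbf y}(\mathbf U_c)}{K\Pr(T)} .$$
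Using (19) and letting $\delta\to0$ proves (18). ∎

**Remark 2 (When GMTC is optimal):** The difference $\varphi(\bar\lambda)-\langle\varphi\rangle$ increases continuously with $\beta$, from $0$ to $\kappa_0$. GMTC at water level $\mu$ is asymptotically optimal exactly when this difference is at least $\kappa$ at $\beta=1/\mu$. For $\kappa<\kappa_0$, this range extends beyond the one in which every mode is active. That answers the question of [3] asymptotically for this ensemble. For $\kappa\ge\kappa_0$, the mixture is as hard to compress as white Gaussian noise.

### D. Gap Analysis

**Corollary 1 (Worst-case loss).** *The supremum of $R_{\rm WZ}-R_{\rm cond}$ over all finite zero-mean proper complex Gaussian mixtures, all dimensions and all distortions equals*
$$L^\star=\sup_{\nu,D}\,\big(R_{\rm add}(D)-R_{\rm cond}(D)\big).$$
*In bits per complex dimension, $0.216<L^\star\le0.22$.*

*Proof.* For any mixture, $R_{\rm cond}$ is waterfilling on the pooled spectrum [1, Thm. 1]. The white-noise test channel achieves $R_{\rm add}$ for the same spectrum. Both curves are continuous in the spectrum, so the gap is at most $L^\star$ even with zero eigenvalues. Theorem 1 supplies finite mixtures whose gap approaches $L^\star$.

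Theorem 3 of [10] bounds the difference of the two curves by $0.11$ bit per real dimension for every finite spectrum. This gives the numerical upper bound. For the lower bound, take $s_*=1$ and let $\nu$ put mass $5/6$ at $1/3$ and mass $1/6$ at a point tending to infinity. Then $D\to3/8$ and $\mu\to7/12$, and the gap tends to $\frac56\log_2\frac43+\frac16\log_2\frac7{12}>0.216$. ∎

**Remark 3 (The relative loss is unbounded):** Consider a fraction $p$ of strong modes above a diffuse floor, with $\nu=(1-p)\delta_1+p\,\delta_{1/p}$ and $D=1$. Then $R_{\rm cond}=p\ln(1/p)$. The equation for $s_*$ is $(s_*+p)^2=p(1+s_*)$, so $R_{\rm add}\sim\sqrt p$ as $p\to0$. At low feedback rates, crossing the threshold can therefore multiply the required rate by an arbitrarily large factor.

## VI. Conclusion

For Gaussian-mixture CSI with generic eigenbases, we determined the limiting RD function both with and without state information at the BS. When the BS knows the state, the UE attains waterfilling if it can identify that state from the channel. Otherwise it can do no better than the white-noise test channel. With a continuum of eigenbases and $o(N)$ past samples, the downlink information needed to change this is of order $N^2$.

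Several cases are not covered. The converses assume Haar eigenbases and a common spectrum bounded away from zero and infinity. For the structured covariances of a uniform linear array, only the upper bound of Corollary 1 is established here. We assume that the UE observes $\mathbf h$ itself, which excludes pilots precoded with the user's covariance. The critical value $\kappa=\kappa_0$ in Theorem 1 remains open, as do the exact tradeoffs when $\tau$ is proportional to $N$ or $B$ is proportional to $N^2$.
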